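\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\St}{\mathcal S}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Variance Functions That Preserve the de la Garza Phenomenon in Rational Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model with $p$ parameters has the de la Garza phenomenon if every design is
dominated, in the Loewner ordering, by a design with at most $p$ points. With
constant variance this is true of the Emax model and of its rational analogues
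of higher order. Which variance functions preserve it? We answer this question
for a known standard deviation $\sigma(x)$ that is positive and real analytic on
a compact design interval. Fix the difference $d$ between the degrees of
numerator and denominator. The phenomenon holds for all orders and all regular
parameter values if and only if $\sigma=\sqrt P\,s$, where $P$ is a nonnegative
polynomial of degree at most $2d+2$ and $s$ is a Stieltjes function. A
dominating design is then given by an explicit Gaussian quadrature rule. For
models of Michaelis--Menten type, on all compact intervals of positive doses, the
condition says exactly that $\sigma$ is operator monotone. When $\sigma^2$
continues analytically to the upper half plane, we also determine how many
points beyond $p$ are needed in the worst case. This number is explicit for
power variance functions and is unbounded for exponential ones.
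\end{abstract}

\section{Introduction}
The search for a locally optimal design becomes much simpler once the number of
support points is known. The best case is that of polynomial regression, where de
la Garza (1954) showed that as many points as parameters are always enough. A
model with $p$ parameters is said to have the de la Garza phenomenon if, for each
design, some design with at most $p$ points has an information matrix that is at
least as large in the Loewner ordering.

Extending Yang and Stufken (2009), Yang (2010) gave a sufficient condition for
the phenomenon. His examples include the Emax model with constant variance, and
polynomial regression with several nonconstant variances. Dette and Melas (2011),
Yang and Stufken (2012) and Dette and Schorning (2013) obtained more general
sufficient conditions from Chebyshev systems. In all of these, the improved
design reproduces part of the information matrix and increases a diagonal entry
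or a principal submatrix.

The Emax and Michaelis--Menten models are the first members of families of
rational models, which also contain their sums. He, Studden and Sun (1996) studied
$D$-optimal designs for rational models. Dette and Melas (2011, Theorem 4.2)
proved the phenomenon for proper rational functions whose poles are real and lie
on one side of the design interval, assuming constant variance. Papp (2012)
allowed rational variance functions, computed optimal designs by semidefinite
programming and bounded their number of support points.

In dose response studies and in enzyme kinetics, the variance usually changes
with the dose. How may it change without destroying the phenomenon? To our
knowledge this question has not been considered. Since the order of the model and
the values of its parameters are seldom known in advance, we ask for the variance
functions that work for all of them.

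The purpose of this paper is to find all such functions among those that are
positive and real analytic on the design interval $[A,B]$. For the models whose
numerator and denominator have degrees $n+d$ and $n$, with $d$ fixed and $n$
arbitrary, the standard deviation must be of the form
\begin{equation}\label{answer}
\sigma(x)=\sqrt{P(x)}\left(a+\int\frac{d\mu(t)}{|x-t|}\right),
\end{equation}
and this form is sufficient. Here $P$ is a polynomial of degree at most $2d+2$
that is nonnegative on $\R$, $a\geq0$, and $\mu$ is a positive measure on
$\R\setminus[A,B]$.

The answer belongs to the theory of operator monotone and operator convex
functions begun by L\"owner (1934). Hein\"avaara (2019) characterized matrix
monotonicity and convexity of a function $f$ by the signs of divided differences
of $fq^2$, with $q$ a polynomial, and this suggests why a condition like
(\ref{answer}) should be sufficient. Necessity is harder. The design problem involves a fourth power of the
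denominator and a second polynomial that must be positive on the whole line, so it
does not reduce to linear inequalities for $\sigma^2$.

Section 2 describes the models and the strategy. Section 3 contains the
classification, and Section 4 applies it to common models and variance functions.
Limitations are discussed in Section 5. The proof of the key lemma is given in the
Appendix.

\section{The strategy}
Suppose that independent normal responses are observed at points $x\in[A,B]$,
with known variance $\sigma^2(x)$ and mean
\begin{equation}\label{model}
\eta(x,\theta)=\frac{N(x)}{Q(x)},\qquad \deg N\leq n+d,\quad \deg Q\leq n,
\end{equation}
where $d$ is an integer and $n\geq\max(1,-d)$. We normalize $Q$ to equal one at the
midpoint of $[A,B]$. The remaining coefficients form $\theta$, so that
$p=2n+d+1$. We call $\theta$ \emph{regular} if $Q$ has degree $n$, has no zero in
$[A,B]$, and is relatively prime to $N$.

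\medskip\noindent\textbf{Assumption:} $\sigma$ is positive and real analytic on an
open interval containing $[A,B]$.
\medskip

A design $\xi$ is a probability measure on $[A,B]$ with finite support. The
derivative of $\eta$ in a direction $(\dot N,\dot Q)$ is $(\dot NQ-N\dot Q)/Q^2$.
For regular $\theta$ the numerator vanishes only in the zero direction, so it runs
through all polynomials of degree less than $p$. Hence, as in He, Studden and Sun
(1996), the information matrix is
\begin{equation}\label{info}
I_\xi(\theta)=D(\theta)M(\xi)D(\theta)^T,\qquad
M(\xi)=\int\lambda(x)v(x)v(x)^T\,d\xi(x),
\end{equation}
where $D(\theta)$ is nonsingular, $v(x)=(1,x,\ldots,x^{p-1})^T$ and
$\lambda=1/(\sigma^2Q^4)$. We say that $\xi^*$ \emph{dominates} $\xi$ if
$M(\xi^*)\geq M(\xi)$ in the Loewner ordering.

\begin{Definition}
The excess $\ex(\sigma,d)$ is the smallest integer $j\geq0$ such that, for every
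$n$ and every regular $\theta$ in (\ref{model}), each design is dominated by a design
with at most $p+j$ support points. If there is no such $j$, the excess is infinite.
\end{Definition}

Thus the de la Garza phenomenon holds throughout the family exactly when
$\ex(\sigma,d)=0$. We obtain upper bounds by applying Gaussian quadrature to a
reweighted version of $\xi$, without requiring any entry of $M(\xi)$ to be
reproduced. Lower bounds come from the following standard argument.

\begin{Lemma}\label{contact}
Let $H$ be a polynomial of exact degree $2p-2$ that is positive on $\R$. Suppose
that $\lambda H\leq1$ on $[A,B]$, with equality at exactly $m$ points, where
$1\leq m\leq2p-1$. Then a design $\xi$ supported on these points is dominated by no
other design.
\end{Lemma}
\begin{proof}
For small $\delta>0$, the polynomial $H-\delta v^Tv$ is nonnegative and hence a sum
of squares. So $H=v^T\Lambda v$ with $\Lambda$ positive definite. If $\xi^*$
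dominates $\xi$, then
$$1=\operatorname{tr}\Lambda M(\xi)\leq\operatorname{tr}\Lambda M(\xi^*)
=\int\lambda H\,d\xi^*\leq1.$$
Thus $M(\xi^*)=M(\xi)$, and $\xi^*$ is carried by the same $m$ points. The matrix
$M$ contains the moments of orders $0,\ldots,2p-2$ of $\lambda\,d\xi$, and these
determine the weights.
\end{proof}

To prove necessity we must therefore construct $Q$ and $H$ for which
$\sigma^2Q^4-H$ is nonnegative on $[A,B]$ and has too many zeros. If $\sigma^2$ does
not continue to the upper half plane, we concentrate a transform of $Q^4$ near a
nonreal singularity. If it does continue, fourth powers are as flexible as
arbitrary positive functions. The problem then becomes convex, and a separation
argument yields (\ref{answer}).

\section{The approach}
\subsection{Analytic results}
Let $\St$ be the class of nonzero functions
\begin{equation}\label{stieltjes}
s(x)=a+\int\frac{d\mu(t)}{|x-t|},\qquad x\in[A,B],
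\end{equation}
where $a\geq0$ and $\mu$ is a positive measure on $\R$ whose closed support is
disjoint from $[A,B]$ and for which the integral converges. We call these Stieltjes
functions.

An affine change of $x$ preserves both $\St$ and the family (\ref{model}). In this
subsection and in the Appendix we therefore take $[A,B]=[-1,1]$. The letter $J$
denotes an interval $[-c,c]$ with $0<c<1$. For a finite positive measure $\nu$ on
$J$, put $G_\nu(z)=\int(z-t)^{-1}d\nu(t)$. Replacing $t$ by $1/t$ in
(\ref{stieltjes}) shows that $\St$ consists of the functions
\begin{equation}\label{sG}
s(x)=\int\frac{d\nu(t)}{1-tx}=\frac1x\,G_\nu\!\left(\frac1x\right)
\end{equation}
with $\nu\neq0$ carried by some $J$.

A holomorphic function $f$ is called \emph{real} if $f(\bar z)=\overline{f(z)}$. We
use Nevanlinna's representation in the following form (Donoghue, 1974, Chapter II).
A real holomorphic function on $\C\setminus J$ has nonnegative imaginary part in
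the upper half plane if and only if it equals $bz+a-G_\nu(z)$ with $b\geq0$ and
$a\in\R$. In particular, a real holomorphic function $G$ on $\C\setminus J$ is of
the form $G_\nu$ if it vanishes at infinity and $\im G\leq0$ in the upper half plane.

\begin{Lemma}\label{closure}
Let $s,s_1,s_2\in\St$ and $0\leq\alpha\leq1$. Then $s_1^\alpha s_2^{1-\alpha}\in\St$,
and
\begin{equation}\label{recip}
1/s(x)=a_0+a_1x-x^2s_0(x)
\end{equation}
for some real $a_0,a_1$ and some $s_0\in\St\cup\{0\}$.
\end{Lemma}
\begin{proof}
For $\nu\neq0$, the function $zG_\nu(z)$ has no zero on the simply connected set
$(\C\cup\{\infty\})\setminus J$, and $-\pi<\arg G_\nu<0$ in the upper half plane.
Apply Nevanlinna's representation to
$z^{-1}(zG_{\nu_1})^\alpha(zG_{\nu_2})^{1-\alpha}$ and to $1/G_\nu$.
\end{proof}

Let $\mu$ be a finite positive measure on $[-1,1]$ with more than $m$ support
points. Its $m$-point Gaussian rule $\gamma$ is the positive measure that is
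supported on the zeros of the $m$th orthogonal polynomial $\Pi$ of $\mu$ and agrees
with $\mu$ on polynomials of degree less than $2m$. The next lemma follows from the
classical error formula for this rule.

\begin{Lemma}\label{gauss}
Let $s\in\St$, and let $R$ be a polynomial that is nonnegative on $\R$. Then
$$\int Rs\,d\gamma\leq\int Rs\,d\mu\quad\text{if }\deg R\leq2m,\qquad
\int\frac Rs\,d\gamma\geq\int\frac Rs\,d\mu\quad\text{if }\deg R\leq2m-2.$$
\end{Lemma}
\begin{proof}
For $0<|t|<1$, the function
$\{R(x)-R(1/t)\Pi(x)^2/\Pi(1/t)^2\}/(1-tx)$ is a polynomial of degree less than
$2m$. Therefore
\begin{equation}\label{error}
\int\frac{R(x)}{1-tx}\,d(\mu-\gamma)(x)
=\frac{R(1/t)}{\Pi(1/t)^2}\int\frac{\Pi(x)^2}{1-tx}\,d\mu(x)\geq0.
\end{equation}
By continuity, the left side is also nonnegative at $t=0$. Integration with respect
to $\nu$ gives the first inequality. For the second, use (\ref{recip}) and apply the
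first to $x^2R$ and $s_0$.
\end{proof}

We next prepare for the converse. Put
$$\rho(z)=z^{2d}\sigma^2(1/z).$$
Call a compact set $K\subset\C$ a \emph{hull} if it is symmetric about $\R$ and
star-shaped about $0$, if $K\cap\R$ is an interval $J=[-c,c]$ with $0<c<1$, and if
$\rho$ extends holomorphically to $\C\setminus K$ and is positive on $\R\setminus J$.
Hulls exist: take a thin open rectangle around $[-1,1]$, and let $K$ be the image of
its complement, together with $\infty$, under $x\mapsto1/x$.

If $\varphi$ is holomorphic near $K$, Cauchy's formula gives a unique decomposition
\begin{equation}\label{split}
\rho\varphi=T_\varphi+F_\varphi,
\end{equation}
in which $T_\varphi$ is holomorphic near $K$, while $F_\varphi$ is holomorphic off $K$
and vanishes at infinity. For large $z$ we have
$F_\varphi(z)=\sum_{l\geq0}\ell_l(\varphi)z^{-l-1}$. With integrals taken once around $K$,
\begin{equation}\label{cauchy}
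\ell_l(\varphi)=\frac1{2\pi i}\oint\rho\varphi\,z^l\,dz,\qquad
T_\varphi(t)=\frac1{2\pi i}\oint\frac{\rho\varphi}{z-t}\,dz\quad(t\in K).
\end{equation}
If $\varphi$ is a polynomial, $T_\varphi$ is the polynomial part of $\rho\varphi$ at
infinity.

\begin{Definition}
A witness of order $j\geq0$ is a real holomorphic function $q$ near some hull $K$
such that $q>0$ and $T_{q^4}>0$ on $J=K\cap\R$, and
$$\ell_0(q^4)=\cdots=\ell_{2j}(q^4)=0,\qquad \ell_{2j+1}(q^4)<0.$$
\end{Definition}

We say that $\sigma$ satisfies \emph{condition $(C_j)$} if
\begin{equation}\label{Cj}
\sigma=\sqrt{P/P_0}\;s,\qquad s\in\St,\quad \deg P_0\leq2j,\quad \deg P\leq2(d+1+j),
\end{equation}
for polynomials $P$ and $P_0$ that are nonnegative on $\R$ and positive on $[A,B]$.
Condition $(C_0)$ is (\ref{answer}). No function satisfies $(C_j)$ when $d+1+j<0$.

\begin{Lemma}\label{key}\leavevmode
\begin{itemize}
\item[(a)] Suppose that there is a witness of order $j$. Then for every sufficiently
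large even $n$ there are a regular $\theta$, with $Q$ positive on $\R$, and a design
with $p+j+1$ support points that is dominated by no other design.
\item[(b)] If $\sigma^2$ does not continue holomorphically to the upper half plane,
there is a witness of order $0$.
\item[(c)] If $\sigma^2$ continues holomorphically to the upper half plane and there
is no witness of order $j$, then $(C_j)$ holds.
\end{itemize}
\end{Lemma}

The proof is in the Appendix.

\subsection{The main results}
The first theorem applies to any weighted polynomial regression model.

\begin{Theorem}\label{suff}
Let $M(\xi)$ be as in (\ref{info}) with $\lambda=R_0/(Rs^2)$. Here $s\in\St$, the
polynomials $R_0$ and $R$ are nonnegative on $\R$ and positive on $[A,B]$,
$\deg R_0\leq2j$, and $\deg R\leq2(p+j)$. For a design $\xi$ with more than $p+j$
support points, let $\gamma$ be the $(p+j)$-point Gaussian rule of $d\mu=d\xi/(Rs)$.
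Then $\xi$ is dominated by the design
$$d\xi^*=\kappa^{-1}Rs\,d\gamma,\qquad \kappa=\int Rs\,d\gamma.$$
\end{Theorem}
\begin{proof}
The first inequality in Lemma \ref{gauss} gives $\kappa\leq\int Rs\,d\mu=1$. Let
$u\in\R^p$ and $h=u^Tv$. Since $\deg R_0h^2\leq2(p+j)-2$, the second inequality gives
$$u^TM(\xi)u=\int\frac{R_0h^2}{s}\,d\mu\leq\int\frac{R_0h^2}{s}\,d\gamma
=\kappa\,u^TM(\xi^*)u\leq u^TM(\xi^*)u.\qedhere$$
\end{proof}

\begin{Remark}
For $s=1$ this is the classical quadrature argument, and related rules for rational
functions are discussed by Gautschi (1993). If the measure $\nu$ in (\ref{sG}) has
infinite support, then $\kappa<1$ by (\ref{error}). In that case $M(\xi^*)-M(\xi)$
is positive definite.
\end{Remark}

We can now state the classification.

\begin{Theorem}\label{main}
Let $\sigma$ be positive and real analytic near $[A,B]$, and let $d$ be an integer.
The following are equivalent.
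\begin{itemize}
\item[(a)] Model (\ref{model}) has the de la Garza phenomenon on $[A,B]$ for every $n$
and every regular $\theta$.
\item[(b)] $d\geq-1$ and $\sigma=\sqrt P\,s$, where $s\in\St$ and $P$ is a polynomial
of degree at most $2d+2$ that is nonnegative on $\R$.
\end{itemize}
If (b) fails, then for every sufficiently large even $n$ there are a regular $\theta$,
with $Q$ positive on $\R$, and a design with $p+1$ support points that is dominated by
no other design.
\end{Theorem}
\begin{proof}
Under (b), apply Theorem \ref{suff} with $j=0$, $R_0=1$ and $R=PQ^4$. The degree of
$R$ is at most $2d+2+4n=2p$, so (a) holds. If (b) fails, then parts (b) and (c) of
Lemma \ref{key} give a witness of order $0$. Part (a) of the lemma yields the last
assertion, which contradicts (a).
\end{proof}

\begin{Theorem}\label{excess}
Let $\sigma$ be positive and real analytic near $[A,B]$. Condition $(C_j)$ implies
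$\ex(\sigma,d)\leq j$. If $\sigma^2$ continues holomorphically to the upper half
plane, then $\ex(\sigma,d)\leq j$ also implies $(C_j)$.
\end{Theorem}
\begin{proof}
For the first statement, apply Theorem \ref{suff} with $R_0=P_0$ and $R=PQ^4$. The
second follows from parts (a) and (c) of Lemma \ref{key}.
\end{proof}

\begin{Remark}
The additional points are needed for an ordinary optimality criterion. The design
$\xi$ in Lemma \ref{key}(a) comes from Lemma \ref{contact}. With $\Lambda$ as in the
proof of that lemma, put $W=M(\xi)\Lambda M(\xi)$. The function
$M\mapsto\operatorname{tr}WM^{-1}$ is strictly convex and has gradient $-\Lambda$ at
$M(\xi)$, so $\xi$ is its only minimizer among designs. Thus $\xi$ is the unique
$A$-optimal design for a suitable nonsingular linear transformation of $\theta$.
\end{Remark}

\section{Applications}
A function on an open interval is operator monotone (convex, concave) if it is
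monotone (convex, concave) in the Loewner ordering when applied to Hermitian matrices
of any size with spectrum in the interval. We use two standard representations
(Bhatia, 1997, Chapter V). The operator convex functions on $(-1/c,1/c)$ are
\begin{equation}\label{kraus}
a_0+a_1x+x^2\int_{[-c,c]}\frac{d\nu(t)}{1-tx},\qquad \nu\geq0.
\end{equation}
The nonnegative operator monotone functions on $(0,\infty)$ are
\begin{equation}\label{loewner}
ax+\int_{(-\infty,0]}\frac{x}{x-t}\,d\mu(t),\qquad a\geq0,\quad\mu\geq0.
\end{equation}

\subsection{Models of Emax type}
For $d=0$, the family (\ref{model}) contains the Emax model
$\theta_0+\theta_1x/(x+\theta_2)$ and sums of such curves.

\begin{Theorem}\label{emax}
We have $\ex(\sigma,0)=0$ if and only if $\sigma^2=u/k$, where $u$ is operator convex,
$k$ is operator concave, and both are positive, on an open interval containing
$[A,B]$.

Moreover, in the Emax model with $A>0$, $\theta_1\neq0$ and $\theta_2>0$, every design
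is dominated by one with at most three points in each of the following cases:
\begin{itemize}
\item[(i)] $\sigma$ is positive and operator monotone on $(0,\infty)$;
\item[(ii)] $\sigma^2(x)=a+bx^\alpha$ with $a\geq0$, $b>0$ and $0\leq\alpha\leq2$;
\item[(iii)] $\sigma^2(x)=\eta(x,\theta)^\alpha$ in (\ref{info}), with $|\alpha|\leq2$
and $\eta>0$ on $[A,B]$.
\end{itemize}
\end{Theorem}
\begin{proof}
For the equivalence, take $[A,B]=[-1,1]$. If $\sigma^2=Ps^2$, put $u=Ps$ and $k=1/s$.
Then $k$ is operator concave by (\ref{recip}). The function $u$ has the form
(\ref{kraus}), because $P(x)/(1-tx)$ differs from $t^2P(1/t)\,x^2/(1-tx)$ by an affine
function of $x$.

Conversely, let $\sigma^2=u/k$. By (\ref{kraus}), Proposition \ref{factor} in the
Appendix applies to $zu(1/z)$ and $zk(1/z)$. It gives $u=Ps_1$ and $k=1/s_2$, with
$P\geq0$ of degree at most two and $s_1,s_2\in\St$. Now use Lemma \ref{closure} and
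Theorem \ref{main}.

We return to the original scale. In case (i), $\sigma(x)/x\in\St$ by (\ref{loewner}),
and we take $P=x^2$. Case (ii) is part of (i) when $\alpha\leq1$, and $\sigma^2$ is
operator convex when $1\leq\alpha\leq2$. In case (iii), we can write
$\sigma=(L_1/L_2)^\beta$, where $0\leq\beta\leq1$ and $L_1,L_2$ are affine and positive
on $[A,B]$. Then $\sigma=L_1\cdot(1/L_1)^{1-\beta}(1/L_2)^\beta$, and Lemma
\ref{closure} gives $(C_0)$ with $P=L_1^2$.
\end{proof}

In case (iii), (\ref{info}) is the quasi-likelihood information for a variance that is
a power of the mean. This includes Poisson and gamma responses.

\subsection{Models of Michaelis--Menten type}
Consider the rational models that vanish at dose zero,
\begin{equation}\label{mm}
\eta(x,\theta)=\frac{xN(x)}{Q(x)},\qquad \deg N\leq n-1,\quad\deg Q\leq n.
\end{equation}
The Michaelis--Menten model has $n=1$. For this family, Theorem \ref{main} gives a
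statistical characterization of L\"owner's class.

\begin{Theorem}
Let $\sigma$ be positive and real analytic on $(0,\infty)$. Model (\ref{mm}) has the
de la Garza phenomenon for every $[A,B]\subset(0,\infty)$, every $n$ and every regular
$\theta$ if and only if $\sigma$ is operator monotone on $(0,\infty)$.
\end{Theorem}
\begin{proof}
The information matrix is that of (\ref{model}) with $d=-1$ and standard deviation
$\sigma(x)/x$. By Theorem \ref{main}, the phenomenon holds as stated if and only if
$\sigma(x)/x$ has the form (\ref{stieltjes}) on every $[A,B]$. This is true if
$\sigma$ has the form (\ref{loewner}).

Conversely, the representations on the different intervals all give the same
continuation of $\sigma(x)/x$ to the upper half plane. This continuation is real and
analytic along $(0,\infty)$. By the Stieltjes inversion formula, $\mu$ has no mass on
$(0,\infty)$, and we obtain (\ref{loewner}).
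\end{proof}

\subsection{Power and exponential variance functions}
\begin{Theorem}
Let $0<A<B$ and $\beta\in\R$. For $\sigma(x)=x^\beta$,
$$\ex(\sigma,d)=\max\{0,\;-d-1,\;\lceil-\beta-1\rceil,\;\lceil\beta-d-1\rceil\}.$$
For $\sigma(x)=e^{\beta x}$ with $\beta\neq0$, the excess is infinite for every $d$.
\end{Theorem}
\begin{proof}
Both functions continue to the upper half plane, so by Theorem \ref{excess} we only
have to decide when $(C_j)$ holds. It requires $d+1+j\geq0$. The continuation of a
function in $\St$ is bounded at infinity along each ray in the upper half plane, and
is $O(1/y)$ at $iy$ as $y\downarrow0$. Hence $(C_j)$ excludes $e^{\beta x}$, and for
$x^\beta$ it forces
$$-1-j\leq\beta\leq d+1+j.$$
Conversely, if these inequalities hold and $d+1+j\geq0$, write $\beta=l-\alpha$ with
$0\leq\alpha\leq1$ and an integer $l\in[-j,d+1+j]$. Then $x^{-\alpha}\in\St$ by Lemma
\ref{closure}, and we take $P/P_0=x^{2l}$.
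\end{proof}

For the Emax family, a standard deviation proportional to $x^\beta$ thus preserves the
phenomenon exactly when $|\beta|\leq1$. Beyond that range, the worst case needs
$\lceil|\beta|\rceil-1$ additional points.

\section{Discussion}
Theorem \ref{main} replaces a separate verification for each rational model and each
parameter value by one condition on the variance. When the condition holds, the
dominating design is obtained from one orthogonal polynomial and does not depend on
the optimality criterion. It can also be used at any stage of a multi-stage
experiment, since adding the information from earlier stages preserves the Loewner
ordering.

The necessity statements concern the whole family of models. The counterexamples have
nonreal poles, and the proof gives no bound on their order. For a single model such as
Emax, or for a subfamily with real poles, we claim only sufficiency.

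Two questions remain open. In L\"owner's theorem analyticity is a conclusion, and we do
not know whether Theorem \ref{main} has an analogue in which $\sigma$ is only assumed
to be continuous. We also do not know whether the continuation hypothesis in Theorem
\ref{excess} can be removed for $j\geq1$, as it can for $j=0$.

\section{Appendix}
Section 6.1 gives a factorization result, and Section 6.2 proves Lemma \ref{key}. We
use the following fact in both. If $Z$ is a real rational function that has no pole in
$J$ and is nonnegative there, then
\begin{equation}\label{comm}
Z(z)G_\nu(z)-G_{Z\nu}(z)=\int\frac{Z(z)-Z(t)}{z-t}\,d\nu(t)
\end{equation}
is a real rational function whose finite poles are among those of $Z$.

\subsection{A useful proposition}
The next result is a special case of the factorization of generalized Nevanlinna
functions of Dijksma, Langer, Luger and Shondin (2000). We include a proof in order to
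have the exact degrees.

\begin{Proposition}\label{factor}
Let $V=V_0\pm G_\nu$, where $V_0$ is a real polynomial and $\nu$ is a finite positive
measure on $J$. Suppose that $V$ has no zero in $\R\setminus J$ and that
$V(z)\sim bz^{2m+1}$ at infinity, with $b>0$. Then there are a monic polynomial $P$,
nonnegative on $\R$ and positive on $\R\setminus J$, and a positive measure
$\nu'\neq0$ on $J$, such that
\begin{itemize}
\item[(a)] for the sign $+$, we have $m\geq-1$, $\deg P=2m+2$ and $V=PG_{\nu'}$;
\item[(b)] for the sign $-$, we have $m\geq0$, $\deg P=2m$ and $V=P/G_{\nu'}$.
\end{itemize}
\end{Proposition}
\begin{proof}
If $m<0$, then $V_0=0$ and $V\sim\pm\nu(J)/z$. So the sign is $+$, $m=-1$, and we take
$P=1$. Now let $m\geq0$. Choose $L>1$ such that
$|V-bz^{2m+1}|+1<b|z|^{2m+1}/2$ for $|z|\geq L$, and let $0<\epsilon<1$.

(a) For small $\delta>0$, we count the zeros of $V-i\epsilon$ in
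$\{|z|<L,\ \im z>\delta\}$. On the chord of this region,
$\im(V-i\epsilon)\leq\im V_0-\epsilon<0$. On the arc, the argument of $V-i\epsilon$
stays within $\pi/6$ of $(2m+1)\arg z$. It therefore starts in $(-\pi,0)$ at the right
end of the arc, lies in $((2m+1)\pi,(2m+2)\pi)$ at the left end, and remains in that
interval along the chord. Hence $V-i\epsilon$ has exactly $m+1$ zeros $\zeta_l$ in the
upper half plane, all with $|\zeta_l|<L$.

Put $P_\epsilon=\prod_l(z-\zeta_l)(z-\bar\zeta_l)$. By (\ref{comm}), the function
$(V-i\epsilon)/P_\epsilon-G_{\nu/P_\epsilon}$ is rational. It has no pole in the closed
upper half plane, vanishes at infinity, and has imaginary part $-\epsilon/P_\epsilon$
on $\R$. By the maximum principle its imaginary part is nonpositive in the upper half
plane. The same is then true of $(V-i\epsilon)/P_\epsilon$.

Let $\epsilon\to0$ along a sequence for which $P_\epsilon$ converges, say to $P$. Then
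$\im(V/P)\leq0$ in the upper half plane. This inequality excludes poles in that half
plane, and it excludes real poles of order two or more. Since $P\geq0$ and $V$ has no
zero in $\R\setminus J$, the polynomial $P$ has no zero there. Thus $V/P$ is real and
holomorphic off $J$, with $V/P\sim b/z$. Nevanlinna's representation gives
$V/P=G_{\nu'}$.

(b) Now $V+i\epsilon$ has positive imaginary part on the chord. Its argument starts in
$(0,\pi)$ and ends in $(2m\pi,(2m+1)\pi)$, so it has $m$ zeros in the upper half plane.
Form $P_\epsilon$ from these zeros. The rational function
$(V+i\epsilon)/P_\epsilon+G_{\nu/P_\epsilon}-bz$ is bounded in the closed upper half
plane and has imaginary part $\epsilon/P_\epsilon$ on $\R$. As before, we find a limit
$P$ with no zero in $\R\setminus J$ and with $\im(V/P)\geq0$ in the upper half plane.
The function $V/P\sim bz$ is not constant, so it has no zero in that half plane. Apply
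Nevanlinna's representation to $P/V$.
\end{proof}

\subsection{Proof of Lemma \ref{key}}
\begin{proof}[Proof of (a)]
Let $q$ be a witness, and write $\rho q^4=T+F$ as in (\ref{split}). The proof has three
steps: (i) we move the zeros of $F$ to prescribed positions; (ii) we replace $q$ by a
polynomial; (iii) we split the resulting multiple zero at $x=0$ into double zeros.

\emph{Step (i).} The function $F$ has finitely many real zeros $t$ with $|t|\geq1$. Fix
$c'\in(c,1)$, and let
$$Z(z)=\prod_t\frac{z-c'\sgn t}{z-t},$$
where the zeros are counted with multiplicity. Then $FZ$ is holomorphic off $K$ and has
no real zero with $|z|\geq1$. At infinity it behaves like a negative multiple of
$z^{-2j-2}$. So $h(x)=-x^{-2j-2}(FZ)(1/x)$ is positive on $[-1,1]$.

Choose distinct nonzero points $x_1,\ldots,x_j\in(-1,1)$, and put
$$W(z)=(1-z^2)\prod_{l=1}^j(1-x_lz)^2,\qquad w(x)=(1-x^2)\prod_{l=1}^j(x-x_l)^2.$$
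The function $ZW$ has no zero or pole on the star-shaped set $K$ and is positive on
$J$. Hence $q_0=q\,(ZW)^{1/4}$ is real and holomorphic near $K$ and positive on $J$. We
have
$$\rho q_0^4=T_0+F_0,\qquad T_0=TZW,\quad F_0=FZW.$$
Here $T_0>0$ on $J$, the function $F_0$ is holomorphic off $K$ including infinity, and
$F_0(1/x)=h(x)w(x)$.

For $f$ holomorphic near $K$, write
$$T[f]=T_{f^4}-F_0(\infty),\qquad F[f]=F_{f^4}+F_0(\infty),\qquad E[f](x)=F[f](1/x).$$
Then $T[q_0]=T_0$ and $E[q_0]=hw$. For a real function $E$, let
$$\mathcal DE=\bigl(E(-1),E(1),E(x_1),E'(x_1),\ldots,E(x_j),E'(x_j)\bigr)\in\R^{2j+2}.$$
For $a\in\R^{2j+2}$, define
$$q_a=q_0+\sum_{l=0}^{2j+1}a_lu_l,\qquad u_l=\frac{z^lq_0}{4W},\qquad
\Phi(a)=\mathcal DE[q_a].$$
Then $\Phi(0)=0$. At $a=0$, the derivative of $q_a^4$ with respect to $a_l$ is
$z^lq^4Z$. That of $F[q_a]$ is therefore $z^lFZ$, and that of $E[q_a]$ is
$-h(x)x^{2j+2-l}$. Since $xh(x)$ does not vanish at $\pm1,x_1,\ldots,x_j$, uniqueness of
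Hermite interpolation shows that $\Phi'(0)$ is nonsingular.

\emph{Step (ii).} Let $K_\delta$ be the closed $\delta$-neighborhood of $K$, which is
again star-shaped, and let $J_\delta=K_\delta\cap\R$. Fix $\delta$ so small that
$J_\delta\subset(-1,1)$ and that $q_0$, $T_0$ and the $u_l$ are holomorphic near
$K_\delta$, with $q_0$ and $T_0$ positive on $J_\delta$. Fix a closed rectangle $\Omega$
that contains $[-1,1]$ in its interior and satisfies $1/x\notin K_\delta$ for
$x\in\Omega$.

Choose $\kappa>0$ so small that $T_0>\kappa$ on $J_\delta$ and that, for real $E$
holomorphic near $\Omega$,
\begin{equation}\label{sign}
\mathcal DE=0\ \text{ and }\ |E-hw|<2\kappa\text{ on }\Omega
\quad\Longrightarrow\quad E/w>0\text{ on }[-1,1].
\end{equation}
This is possible by the maximum principle applied to $E/w-h$.

If $f\to q_0$ uniformly on $K_\delta$, then $F[f]\to F_0$ uniformly outside
$K_{\delta/2}$ by Cauchy's formula, and $T[f]\to T_0$ uniformly on $K_\delta$ by the
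maximum principle. So there is $\epsilon>0$ such that every real $f$ holomorphic near
$K_\delta$, with $|f-q_0|<\epsilon$ on $K_\delta$, satisfies
\begin{equation}\label{near}
f>0\text{ and }T[f]>0\text{ on }J_\delta,\qquad |F[f]-F_0|<\kappa\text{ off }K_\delta.
\end{equation}
On the closure of $\R\setminus J_\delta$, put $g=\{\max(F_0+\kappa,0)/\rho\}^{1/4}$.
This function is continuous, grows at most polynomially, and is smaller than $q_0$ at
the endpoints of $J_\delta$. If a polynomial $f$ satisfies (\ref{near}) and exceeds $g$
on $\R\setminus J_\delta$, then both $f$ and $T[f]$ are positive on all of $\R$, because
$T[f]=\rho f^4-F[f]$ off $K$.

Fix $r>0$ so small that $q_0>g+r\sum|u_l|$ at the endpoints of $J_\delta$ and that, for
$|a|\leq r$,
\begin{equation}\label{ball}
|q_a-q_0|<\epsilon/2\text{ on }K_\delta,\qquad |a-\Phi'(0)^{-1}\Phi(a)|\leq r/2.
\end{equation}
Approximate each $u_l$ on $K_\delta$ by a real polynomial $\hat u_l$. Choose $L$ with
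$K_\delta\subset\{|z|<L/2\}$. Extend $q_0$ continuously to $K_\delta\cup[-L,L]$ so that
it exceeds $g+r\sum|\hat u_l|$ on the closure of $[-L,L]\setminus J_\delta$. The set
$K_\delta\cup[-L,L]$ is star-shaped, so its complement is connected. By Mergelyan's
theorem we can approximate the extension by a real polynomial.

Add $(2z/L)^n$ to this polynomial, with $n$ even and large, and call the result
$\hat q_0$. The added term is small on $K_\delta$, nonnegative on $\R$, and dominant for
real $|z|\geq L$. Hence $\hat q_0>g+r\sum|\hat u_l|$ on all of $\R\setminus J_\delta$.

Put $\hat q_a=\hat q_0+\sum a_l\hat u_l$. If the approximations are close enough, then
for all large even $n$ and all $|a|\leq r$ the following hold. The polynomial $\hat q_a$
has degree $n$ and satisfies (\ref{near}); both $\hat q_a$ and $T[\hat q_a]$ are
positive on $\R$; and
\begin{equation}\label{approx}
\bigl|\Phi'(0)^{-1}\{\mathcal DE[\hat q_a]-\Phi(a)\}\bigr|\leq r/4.
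\end{equation}
The polynomial $T[\hat q_a]$ has degree $4n+2d=2p-2$. Therefore
$$Q_a(x)=x^n\hat q_a(1/x),\qquad H_a(x)=x^{2p-2}T[\hat q_a](1/x)$$
are positive on $\R$ and have exact degrees $n$ and $2p-2$. They satisfy
\begin{equation}\label{identity}
\sigma^2Q_a^4-H_a=x^{2p-2}E[\hat q_a].
\end{equation}

\emph{Step (iii).} Let $y_1,\ldots,y_{p-1}$ be distinct real points near $0$. Add to
$H_a$ the polynomial of degree at most $2p-3$ that interpolates the function
(\ref{identity}) and its derivative at these points, and call the sum $H_{a,y}$. Then
$$\sigma^2Q_a^4-H_{a,y}=E_{a,y}(x)\prod_{l=1}^{p-1}(x-y_l)^2.$$
By Hermite's remainder formula, $H_{a,y}\to H_a$ and $E_{a,y}\to E[\hat q_a]$ on $\Omega$
as $y\to0$, uniformly for $|a|\leq r$. Fix a sufficiently small $y$. Then $H_{a,y}$ is
positive on $\R$ and has exact degree $2p-2$, and $|E_{a,y}-hw|<2\kappa$ on $\Omega$. By
(\ref{ball}) and (\ref{approx}), the continuous map
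$$a\mapsto a-\Phi'(0)^{-1}\mathcal DE_{a,y}$$
sends the ball $|a|\leq r$ into itself. Brouwer's theorem gives a point $a$ with
$\mathcal DE_{a,y}=0$.

By (\ref{sign}), $\sigma^2Q_a^4-H_{a,y}$ is nonnegative on $[-1,1]$ and vanishes exactly
at $\pm1$, the $x_l$ and the $y_l$. These are $p+j+1$ points, and $p+j+1\leq2p-1$ for
large $n$. Take $N=1$ and $Q=Q_a/Q_a(0)$, and apply Lemma \ref{contact} with
$H=H_{a,y}/Q_a(0)^4$.
\end{proof}

\begin{proof}[Proof of (b)]
Fix a hull $K$, with $J=K\cap\R$. Let $K_0$ be the smallest compact convex set outside
which the Laurent series of $\rho$ at infinity continues holomorphically. It is
symmetric about $\R$, and by hypothesis it is not contained in $\R$. P\'olya's theorem
(Boas, 1954, Section 5.3) states that, for $|\omega|=1$,
\begin{equation}\label{polya}
\limsup_{r\to\infty}\frac1r\log\left|\oint\rho(z)e^{r\omega z}\,dz\right|
=\max_{z\in K_0}\re(\omega z).
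\end{equation}
We shall find large complex $t$ for which $\rho(z)e^{tz}dz$ acts almost like a point
mass at a nonreal point. The choice of $t$ follows the maximum term argument of Wiman
and Valiron.

Let $K_1$ be the convex hull of $K_0\cup J$, and put $b=\max_{K_1}\im z>0$ and
$L=1+\max_{K_1}|z|$. For all but countably many unit vectors $\omega$, the function
$\re(\omega z)$ has a unique maximizer $\zeta$ on $K_1$. Choose such an $\omega$ with
$|\omega+i|\leq b/(100L)$. Then $\re(\omega\zeta)\geq0.99b$ and $\im\zeta\geq0.98b$. As a
nonreal extreme point of $K_1$, the point $\zeta$ belongs to $K_0$.

Let $\epsilon>0$ be small. There is $\kappa>0$ such that
$\re\omega(z-\zeta)\leq-2\kappa$ for $z\in K_1$ with $|z-\zeta|\geq\epsilon/2$. Let
$\delta>0$ be sufficiently small in terms of $\epsilon$, $\kappa$, $b$ and $L$, and let
$\Gamma$ be the boundary of the $\delta$-neighborhood of $K_1$. For entire $\varphi$, the
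integrals in (\ref{cauchy}) with $t\in J$ may be taken over a large circle, and hence
over $\Gamma$. Split $\Gamma$ into the part $\Gamma'$ where $|z-\zeta|<\epsilon$ and the
remainder $\Gamma''$. Then $\re\omega(z-\zeta)$ is at most $\delta$ on $\Gamma'$ and at
most $-\kappa$ on $\Gamma''$. Define the entire function
$$g(t)=\frac1{2\pi i}\int_{\Gamma'}\rho(z)e^{t(z-\zeta)}\,dz.$$

By (\ref{polya}) and the bound on $\Gamma''$, we have $|g(r\omega)|\geq e^{-\delta r}$
along a sequence $r\to\infty$. We only use large $r$ in this sequence. For all complex
$t$,
$$|g(t)|\leq Ce^{\delta r+\epsilon|t-r\omega|},$$
with $C$ independent of $r$ and $t$. Hence $|g(t)|e^{-2\epsilon|t-r\omega|}$ attains its
maximum at some point $t=t(r)$. Comparison with the value at $r\omega$ gives
\begin{equation}\label{peak}
|g(t)|\geq e^{-\delta r},\qquad |t-r\omega|\leq3\delta r/\epsilon.
\end{equation}
Maximality also gives $|g(t+u)|\leq|g(t)|e^{2\epsilon|u|}$ for all $u\in\C$. Cauchy's
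estimate on the circle of radius $l/(2\epsilon)$ then yields
\begin{equation}\label{deriv}
|g^{(l)}(t)|\leq(6\epsilon)^l|g(t)|,\qquad l\geq1.
\end{equation}

Let $f(z)$ be any of the functions $1$, $z$ or $1/(z-x)$ with $x\in J$. These are
holomorphic and uniformly bounded on $|z-\zeta|\leq b/2$. Expanding $f$ about $\zeta$ and
using (\ref{deriv}), we get
$$\frac1{2\pi i}\int_{\Gamma'}\rho(z)e^{t(z-\zeta)}f(z)\,dz
=g(t)\{f(\zeta)+O(\epsilon)\}.$$
Here and below, the constant in $O(\epsilon)$ depends only on $b$ and $L$. On
$\Gamma''$, (\ref{peak}) gives $\re t(z-\zeta)\leq-\kappa r/2$, so the integral over
$\Gamma''$ is $o(|g(t)|)$ as $r\to\infty$, uniformly in $f$. Put
$\Lambda=g(t)e^{t\zeta}$. For large $r$ we conclude that
\begin{equation}\label{mass}
\frac1{2\pi i}\int_\Gamma\rho(z)e^{tz}f(z)\,dz=\Lambda\{f(\zeta)+O(\epsilon)\},
\qquad|\Lambda|\geq e^{0.9br}.
\end{equation}

For real $\tau$, consider
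$$q(z)=4e^{z\re t/4}+e^{(tz+i\tau)/4}+e^{(\bar tz-i\tau)/4}.$$
This is a real entire function, and it is positive on $\R$. Its fourth power is
$$q^4=e^{tz+i\tau}+e^{\bar tz-i\tau}+\sum_{l=-3}^3c_le^{t_lz},\qquad
t_l=\re t+i\,\frac l4\im t,\quad|c_l|\leq6^4.$$
By (\ref{peak}) we have $|t+ir|\leq br/(50L)$, and so $|e^{t_lz}|\leq e^{0.8br}$ on
$\Gamma$. The sum over $l$ is thus negligible compared with $|\Lambda|$. With
$\psi=\tau+\arg\Lambda$, formula (\ref{mass}) gives, uniformly in $\psi$ and $x\in J$,
\begin{gather*}
\frac{\ell_0(q^4)}{2|\Lambda|}=\cos\psi+O(\epsilon),\qquad
\frac{\ell_1(q^4)}{2|\Lambda|}=\re(e^{i\psi}\zeta)+O(\epsilon),\\
\frac{T_{q^4}(x)}{2|\Lambda|}=\re\frac{e^{i\psi}}{\zeta-x}+O(\epsilon).
\end{gather*}
By continuity, $\ell_0(q^4)=0$ for some $\psi=\pi/2+O(\epsilon)$. For this $\psi$, the
other two quantities are $-\im\zeta+O(\epsilon)$ and
$\im\zeta/|\zeta-x|^2+O(\epsilon)$. If $\epsilon$ is small enough, the first is negative
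and the second is positive on $J$. So $q$ is a witness of order $0$.
\end{proof}

\begin{proof}[Proof of (c)]
By the hypothesis and by reflection, some interval $J$ is itself a hull. Every real
polynomial $\varphi$ that is positive on $J$ has a real holomorphic fourth root near $J$
that is positive on $J$. As there is no witness of order $j$, the linear space
$$\bigl\{(\varphi,\,T_\varphi,\,-\ell_{2j+1}(\varphi)):\ \varphi\text{ a real polynomial},\
\ell_0(\varphi)=\cdots=\ell_{2j}(\varphi)=0\bigr\}$$
misses the open cone of strictly positive elements of $C(J)\times C(J)\times\R$.

By the Hahn--Banach and Riesz theorems, this space is annihilated by a nonzero triple
$(\nu_1,\nu_2,b_{2j+1})$ consisting of two positive measures on $J$ and a nonnegative
number. A linear functional that vanishes wherever $\ell_0,\ldots,\ell_{2j}$ all vanish
is a linear combination of them. So there are real $b_0,\ldots,b_{2j}$ such that, for
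every real polynomial $\varphi$,
\begin{equation}\label{dual}
\int\varphi\,d\nu_1+\int T_\varphi\,d\nu_2=\sum_{l=0}^{2j+1}b_l\ell_l(\varphi).
\end{equation}
Put $V=\sum_lb_lz^l-G_{\nu_2}$ and $U=\rho V$. By (\ref{cauchy}), equation (\ref{dual})
says that $\oint(U-G_{\nu_1})\varphi\,dz=0$ for all polynomials $\varphi$. Hence
\begin{equation}\label{UV}
U=\text{polynomial}+G_{\nu_1},\qquad V=\text{polynomial}-G_{\nu_2},\qquad U=\rho V.
\end{equation}
If $V$ vanished identically, then $\nu_2$ and all the $b_l$ would vanish, and so would
$\nu_1$ by (\ref{dual}). Therefore $V\sim bz^m$ at infinity, with $b\neq0$ and
$-1\leq m\leq2j+1$. Moreover, $b>0$ if $m=2j+1$.

We now normalize $V$. Enlarge $J=[-c,c]$ slightly, so that $V$ has only finitely many
zeros in $\R\setminus J$. Let $Z$ be a real rational function that is finite and
nonnegative on $J$ and for which $ZV$ is holomorphic off $J$. By (\ref{comm}),
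multiplying $U$ and $V$ by $Z$ preserves (\ref{UV}), with measures $Z\nu_1$ and $Z\nu_2$.
We use the following factors in turn:
\begin{itemize}
\item[(i)] $(z-c\sgn t)/(z-t)$ for each zero $t\in\R\setminus J$ of $V$, counted with
multiplicity;
\item[(ii)] $c+z\sgn b$ if $m$ is even, or $c^2-z^2$ if $m$ is odd and $b<0$;
\item[(iii)] a suitable even power of $z$.
\end{itemize}
After this, $V$ has no zero in $\R\setminus J$ and behaves at infinity like a positive
multiple of $z^{2j+1}$. Since $\rho>0$ on $\R\setminus J$, the function $U$ has no zero
there either, and it behaves like a positive multiple of $z^{2(d+j)+1}$.

Proposition \ref{factor} now gives $d+j\geq-1$, together with $U=\tilde PG_{\nu'}$ and
$V=\tilde P_0/G_{\nu''}$, where $\deg\tilde P=2(d+1+j)$ and $\deg\tilde P_0=2j$. Put
$$P(x)=x^{2(d+1+j)}\tilde P(1/x),\qquad P_0(x)=x^{2j}\tilde P_0(1/x).$$
These polynomials are nonnegative on $\R$ and positive on $[-1,1]$. Let $s_1,s_2\in\St$
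correspond to $\nu',\nu''$ through (\ref{sG}). Then
$$\sigma^2(x)=x^{2d}\,\frac{U(1/x)}{V(1/x)}=\frac{P(x)}{P_0(x)}\,s_1(x)s_2(x).$$
By Lemma \ref{closure}, $\sqrt{s_1s_2}\in\St$, and so $(C_j)$ holds.
\end{proof}

\section*{References}
\begin{description}
\item Bhatia, R. (1997). \emph{Matrix Analysis}. Springer, New York.
\item Boas, R. P. (1954). \emph{Entire Functions}. Academic Press, New York.
\item de la Garza, A. (1954). Spacing of information in polynomial regression.
\emph{Ann. Math. Statist.} 25, 123--130.
\item Dette, H. and Melas, V. B. (2011). A note on the de la Garza phenomenon for
locally optimal designs. \emph{Ann. Statist.} 39, 1266--1281.
\item Dette, H. and Schorning, K. (2013). Complete classes of designs for nonlinear
regression models and principal representations of moment spaces. \emph{Ann. Statist.}
41, 1260--1267.
\item Dijksma, A., Langer, H., Luger, A. and Shondin, Yu. (2000). A factorization result
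for generalized Nevanlinna functions of the class $N_\kappa$. \emph{Integral Equations
Operator Theory} 36, 121--125.
\item Donoghue, W. F. (1974). \emph{Monotone Matrix Functions and Analytic
Continuation}. Springer, New York.
\item Gautschi, W. (1993). Gauss-type quadrature rules for rational functions.
arXiv:math/9307223.
\item He, Z., Studden, W. J. and Sun, D. (1996). Optimal designs for rational models.
\emph{Ann. Statist.} 24, 2128--2147.
\item Hein\"avaara, O. (2019). Characterizing matrix monotonicity of fixed order on
general sets. arXiv:1906.06155.
\item L\"owner, K. (1934). \"Uber monotone Matrixfunktionen. \emph{Math. Z.} 38,
177--216.
\item Papp, D. (2012). Optimal designs for rational function regression. \emph{J. Amer.
Statist. Assoc.} 107, 400--411.
\item Yang, M. (2010). On the de la Garza phenomenon. \emph{Ann. Statist.} 38,
2499--2524.
\item Yang, M. and Stufken, J. (2009). Support points of locally optimal designs for
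nonlinear models with two parameters. \emph{Ann. Statist.} 37, 518--541.
\item Yang, M. and Stufken, J. (2012). Identifying locally optimal designs for nonlinear
models: a simple extension with profound consequences. \emph{Ann. Statist.} 40,
1665--1681.
\end{description}

\end{document}
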